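# Aliasing and the Diffusion Limit of Fourier-series Wasserstein GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal discriminator of a Wasserstein GAN with a gradient-norm penalty solves a Poisson equation and can be computed as a Fourier series (WGAN-FS). This discriminator is periodic, so it cannot distinguish the data from their periodic copies, or *aliases*. We ask how much of the generator is sent to an alias when the data and the initial generator lie well inside one period $T$. For the population training flow in one dimension, the aliased mass is exponentially small in $T$. As the dimension $n$ grows, the behavior is entirely different. For separated training sets of subexponential size, the generated samples first ignore the data and follow the probability-flow equation of a diffusion model, until their coordinates fill the period. A sample that eventually reproduces the training point $y$ is then aliased in $\|y\|_1/T+o(n)$ coordinates. Almost every sample therefore misses the true data, although the loss converges to zero. For a large period, the trained generator is farther from the data than the initial one.

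**Keywords:** Generative adversarial networks, Poisson equation, Fourier series, aliasing, diffusion models.

## 1 Introduction

A generative adversarial network (GAN) improves its samples by moving them up the gradient of a discriminator. Asokan and Seelamantula (2023) showed that, under a gradient-norm penalty, the optimal Wasserstein GAN discriminator solves a Poisson equation. Their algorithm, WGAN-FS, solves it by a Fourier series of period $T$. They observed that a short period lets the generator settle on an alias of the data. On the basis of one-dimensional experiments, they recommended a period that covers both distributions (their Appendix E.1).

Does such a period prevent aliasing? The loss cannot answer this question, because all aliases have the same loss. One has to follow the samples through training.

**Coulomb discrepancy flows:** Modulo $T$, training is the Wasserstein gradient flow of the Coulomb discrepancy, the energy behind Coulomb GANs (Unterthiner et al., 2018). Boufadène and Vialard (2023) proved exponential convergence for positive Hölder densities. Chizat et al. (2026) proved well-posedness and convergence for all bounded densities. These results identify the limiting law on the torus in a fixed dimension. They do not identify the map that is learned, and aliasing depends on that map. Without data, the flow is a Newtonian repulsion, whose spreading in fixed dimension was analyzed by Bertozzi et al. (2012).

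**On GANs and diffusion models:** Diffusion models transport samples along the score of a heat flow (Song et al., 2021). Franceschi et al. (2023) placed them in a common particle framework with GANs, while Lai et al. (2026) pointed out that the Coulomb update is an unnormalized gradient rather than a score. The closest precedent for our limit is PFGM++ (Xu et al., 2023), in which the field lines of *fixed* charges approach diffusion trajectories as auxiliary dimensions are added. Here there are no auxiliary dimensions, and the moving generator produces the field. To our knowledge, neither the high-dimensional limit of this nonlinear flow nor its aliasing has been determined before.

### 1.1 Our Contributions

We first justify the use of a large period in 1-D (Theorem 1). We then show that, in high dimensions, the first phase of training is the noising flow of a diffusion model, with an explicit schedule (Theorem 2). Finally, we determine which alias each sample reaches, up to $o(n)$ coordinates (Theorem 3). The share of aliased coordinates decays like $1/T$, in contrast with the exponential decay in 1-D.

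All results concern the untruncated series and the population flow, in which every sample moves freely along the discriminator gradient.

## 2 Mathematical Preliminaries

Let $X_t\in\mathbb R^n$ be a generated sample at training time $t$. Let $p_t$ and $p_d$ be the densities of $X_t$ and of the data, both reduced modulo $T$. **Densities, norms and integrals on the torus refer to its uniform probability measure.** The WGAN-FS discriminator and the training flow are

$$D_t(x)=\sum_{l\in\mathbb Z^n\setminus\{0\}}\frac{\hat p_d(l)-\hat p_t(l)}{|2\pi l/T|^2}\,e^{2\pi i\,l\cdot x/T},\qquad \dot X_t=\nabla D_t(X_t).\tag{1}$$

Thus $-\Delta D_t=p_d-p_t$. We drop the positive factor containing the Lagrange multiplier, which only changes the speed along trajectories. As in Equation (28) of Asokan and Seelamantula (2023), there is no linear homogeneous term.

For bounded $p_0$ and $p_d$, the continuity equation of (1) has a unique global bounded solution. It satisfies $p_t\le\max(\|p_0\|_\infty,\|p_d\|_\infty)$ and converges weakly-* to $p_d$ (Chizat et al., 2026, Proposition 1.1 and Theorem 1.2). In particular, the loss $\|\nabla D_t\|_2^2$ tends to zero. The field $\nabla D_t$ is jointly continuous, log-Lipschitz in space, and in $W^{1,p}$ for all finite $p$. Trajectories are therefore unique, and along almost every one of them (DiPerna and Lions, 1989),

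$$\tfrac{d}{dt}p_t=p_t(p_d-p_t).\tag{2}$$

Equation (1) is invariant under a common rescaling of $x$ and $T$. For $T=2\pi$, the heat kernel and the Green's function are

$$h_s(x)=1+2\sum_{j\ge1}e^{-j^2s}\cos jx,\qquad P_s(x)=\prod_i h_s(x_i),\qquad G=\int_0^\infty(P_s-1)\,ds,$$

and $D_t=G*(p_d-p_t)$. We use three standard facts.

1. The heat semigroup is hypercontractive: $\|P_s*g\|_2\le\|g\|_{1+e^{-2s}}$ (Weissler, 1980, and tensorization).
2. We have $h_s'(x)\sin x\le0$, and $|(\log h_s)'|\le Ce^{-s}$ for $s\ge1$.
3. The Fisher information of $h_s$ is at most $1/(2s)$.

By the last two facts and the Cauchy–Schwarz inequality, if the sets $E_s$ satisfy $\int_{E_s}P_s\le\varepsilon$ for all $s$, then

$$\int_0^\infty\!\!\int_{E_s}|\nabla P_s|\,ds\le C\sqrt{n\varepsilon}.\tag{3}$$

We write $H(g)=\int g\log g$ for the entropy relative to the uniform law on the circle.

## 3 Aliasing in 1-D

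In one dimension, a large period is an effective safeguard.

**Theorem 1.** ***Aliased mass (1-D):*** *Suppose that the data and $X_0$ have bounded densities supported in $[-b,b]$. Then, for all $t\ge0$,*
$$\mathbb P(|X_t|>2b)\le 2e^{1-T/(64b)}.$$

*Proof.* We may assume $T>64b$. Let $F$ and $F_0$ be the distribution functions of the data and of $X_0$, extended from $[-T/2,T/2]$ so that they increase by one per period. Transport $F_0$ by the flow to obtain $F_t$, which is constant along trajectories. After rescaling time, the velocity is $F_t-F-c(t)$, where $c(t)$ is the mean of $F_t-F$ over a period. Put $d(t)=\|F_t-F\|_\infty\ge|c(t)|$.

Along a trajectory, $g=F_t-F$ satisfies $\dot g=-k(t)(g-c)$ with $0\le k\le\|F'\|_\infty$. It follows that $d$ is nonincreasing. Indeed, if $\bar d=\max_{[s,t]}d>d(s)$, Grönwall's inequality keeps $\bar d\pm g$ uniformly positive on $[s,t]$, a contradiction. Also $d(0)\le1$.

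Let $t_*$ be the first time at which $\int_0^t|c|=b$. The trajectory starting at $-b$ has speed $|c|$ while it lies in $[b-T,-b]$, and the symmetric statement holds for the trajectory starting at $b$. Hence all samples remain in $[-2b,2b]$ until $t_*$. During this time, $|c|\le(4b/T)\,d\le d/4$.

Fix $t\le t_*$, and let $\bar c=\max_{[t/2,t]}|c|$. The value $d(t)$ is attained by $|g(t)|$ on a trajectory starting in $[-b,b]$. If $g(t)>\bar c$, then $g\ge g(t)$ on $[t/2,t]$, so $(g(t)-\bar c)\,t/2\le4b$. The case $g(t)<-\bar c$ is symmetric. Therefore
$$d(t)\le\tfrac14d(t/2)+8b/t,$$
which gives $t\,d(t)\le16b$ on $[0,t_*]$.

If $t_*=\infty$, we are done. Otherwise,
$$b=\int_0^{t_*}|c|\le\frac{64b^2}{T}\Big(1+\log_+\frac{t_*}{16b}\Big),$$
so $d(t)\le16b/t_*\le e^{1-T/(64b)}$ for $t\ge t_*$. Since $F_t(X_t)$ is uniform on $[0,1]$, we have $\mathbb P(|X_t|>b)\le2d(t)$. ∎

## 4 Multivariate WGAN-FS

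Fix $T$, $b<T/4$ and $\kappa>0$, and let $n\to\infty$.

**Assumption 1 (Initial generator).** *The coordinates of $X_0$ are independent, with a fixed, bounded, even density $f$ supported in $[-b,b]$.*

**Assumption 2 (Training set).** *The training points $y_1,\dots,y_K$ lie in $[-b,b]^n$, and $\log K=o(n)$. With $y_0=0$, we have $|y_j-y_k|^2\ge\kappa n$ for $0\le j<k\le K$. The data are uniform on the union $B$ of the closed balls $B_k$ of radius $r\le r_n$ about $y_1,\dots,y_K$.*

The smoothing radius makes (1) well posed. The threshold $r_n>0$ is given by Lemma 1 and depends only on $n$, $T$, $f$ and the training points. For a suitable $\kappa$, the separation holds with high probability if the training points have i.i.d. coordinates from any fixed nondegenerate law on $[-b,b]$. That law may be centered, and may even be $f$.

### 4.1 The Diffusion Limit

Let $f_\tau$ solve the periodic heat equation $\partial_\tau f_\tau=f_\tau''$ with $f_0=f$. Let $\Phi_\tau$ be the primitive of $f_\tau$ on $\mathbb R$ that vanishes at zero. Applying these maps coordinatewise, define
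$$Y_\tau=\Phi_\tau^{-1}(\Phi_0(X_0)),\qquad Z=\Phi_0(X_0).$$
Then $Y_\tau$ solves the probability-flow equation $\dot Y_\tau=-(\log f_\tau)'(Y_\tau)$. It converges to $Z$, which is uniform on $[-T/2,T/2]^n$.

**Theorem 2.** ***Diffusion limit of training (n-D):*** *Under Assumptions 1 and 2, put $t_n(\tau)=\exp(-nH(f_\tau))$. For every $\tau>0$,*
$$n^{-1/2}\,|X_{t_n(\tau)}-Y_\tau|\longrightarrow0\quad\text{in probability}.$$

The limit does not depend on the training set. The proof, given in Appendix B, compares two bounds. The decay of the density forces the generator to spread at a certain minimal rate. A variational inequality shows that Coulomb repulsion cannot spread it faster, and that it attains this rate only by moving along the score. Identifying a limiting flow from such matching bounds is an idea due to Sandier and Serfaty (2004).

### 4.2 The Aliasing Law

**Theorem 3.** ***Aliased coordinates (n-D):*** *Under Assumptions 1 and 2, for $n\ge3$, almost every sample is permanently captured by the ball of radius $r$ about a point $y_J+TN$, where $1\le J\le K$ and $N\in\mathbb Z^n$. Let $y_J+TN^0$ be the periodic copy of $y_J$ nearest to $Z$. Then, in probability,*
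$$\frac{\#\{i:N_i\ne N_i^0\}}n\to0,\qquad \frac{\#\{i:N_i\ne0\}}n-\frac{\|y_J\|_1}{nT}\to0.\tag{4}$$
*Consequently $\mathbb P(N=0)\to0$, and the Wasserstein-2 distance $\mathcal W_t$ in $\mathbb R^n$ between the generator and the data satisfies*
$$\liminf_{n\to\infty}\ \liminf_{t\to\infty}\frac{\mathcal W_t^2}{n}\ge\frac{\kappa T}{4b}.\tag{5}$$

The proof is given in Appendix C. Initially, $\mathcal W_0^2/n\le4b^2+o(1)$. When $T>16b^3/\kappa$, training therefore increases the distance to the data in all sufficiently high dimensions.

## 5 Conclusion and Discussion

In high dimensions, the Poisson discriminator does not carry the generator directly to nearby training points. It first turns the generator into noise on the whole period. Each sample is then attracted to a single training point, and almost all of its coordinates go to the nearest copy. No fixed period prevents aliasing in all dimensions, and the loss gives no warning of it. Reducing the outputs modulo $T$ does recover the data distribution.

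**Future scope:** We give no rate in $n$. We make no claim about truncated series, finite batches or parametric generators, which are used in the experiments of Asokan and Seelamantula (2023). Data with a large smoothing radius also remain open, because mass can then enter the support of the data and leave it with a high density.

## Appendix A. Repulsion and Attraction

Throughout the appendices, $T=2\pi$. Put
$$A=\|f\|_\infty^n,\qquad a(t)=\min(A,1/t),\qquad H_0=H(f).$$
Then $A\ge e^{nH_0}$ and $\int_0^1a(t)\,dt=O(n)$. The uncaptured density, its mass and its potential are
$$\rho_t=p_t1_{B^c},\qquad m(t)=\int\rho_t,\qquad U_t=G*\rho_t.$$

**Lemma 1.** ***Capture:*** *For $n\ge3$, there is $r_n\in(0,1]$ such that the following holds for $r\le r_n$. No trajectory leaves $B$, we have $\rho_t\le a(t)$, and*
$$\nabla D_t=-\nabla U_t+v_t,\qquad v_t=\sum_{k=1}^K m_k(t)\nabla G(\cdot-y_k)+e_t,$$
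*where $m_k\ge0$, $\sum_km_k=m\le\min(1,1/t)$, and $\|e_t\|_1\le m/n^2$.*

*Proof.* In this proof only, constants may depend on $n$ and the training points. They do not depend on $r$ or $t$. For small $r$, the balls are disjoint and $p_d$ equals a constant greater than $2A$ on $B$. The maximum principle gives $\nu_t=(p_d-p_t)1_B\ge0$. Put $m_k=\int_{B_k}\nu_t$. Then $\sum m_k=m$ and $m_k(0)\ge1/(2K)$.

Let $[0,t^*)$ be the maximal interval, possibly empty, on which $\nabla D_t$ points strictly inward on $\partial B$. Up to time $t^*$, a trajectory outside $B$ has always been outside. Hence (2) gives $\rho_t\le\alpha(t):=A/(1+At)$. By the divergence theorem, the rate at which mass enters $B_k$ is at most $\alpha\int_{B_k}(-\Delta D_t)=\alpha m_k$. Therefore
$$m_k(t)\ge \frac{m_k(0)}{1+At}\ge\frac{\alpha(t)}{2KA}.$$

Near zero, $G$ is a positive multiple of $|x|^{2-n}$ plus a smooth function. For $x\in\partial B_k$ and $y\in B_k$, we have $2(x-y)\cdot(x-y_k)\ge|x-y|^2$. The singular part of the field of $\nu_t1_{B_k}$ thus has inward component at least $c(2r)^{1-n}m_k$. The smooth part and the other balls contribute at most $Cm\le C\alpha$. The field of $\rho_t$ is at most $\|\nabla G\|_1\alpha$.

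For small $r$, the field would therefore be strictly inward at a finite $t^*$, and by continuity slightly beyond it. Hence $t^*=\infty$. Finally,
$$e_t=\sum_k\int_{B_k}\big(\nabla G(\cdot-y)-\nabla G(\cdot-y_k)\big)\nu_t(y)\,dy$$
satisfies the stated bound for small $r$, by continuity of translation in $L^1$. ∎

The next lemma gains a logarithm from hypercontractivity, in the manner of Talagrand (1994).

**Lemma 2.** ***Size and locality of the potential:*** *Let $0\le\rho\le a$ with $a\ge1$ and $m=\int\rho\le1$, and let $U=G*\rho$.*

*(i) $\|\nabla U\|_2^2\le Ca/(1+\log a)$, with $C$ absolute.*

*(ii) Suppose $a\ge e^{\epsilon n}$. Then $\|U\|_2^2\le C_\epsilon a/n^2$. If moreover $R_n\ge0$ is uniformly bounded and $O(n^{-1/2})$-Lipschitz, and $\int R_n\rho\to0$, then $\int R_nU^2=o(a/n^2)$.*

*Proof.* Hypercontractivity gives $\|P_s*\rho\|_2^2\le a^{1-\tanh s}\le a^{1-s/2}$ for $s\le1$. Comparing Fourier multipliers gives $\|\nabla U\|_2^2\le3\int_0^1\|P_s*\rho\|_2^2\,ds$, which proves (i).

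Next, $U=\int_0^\infty(P_s*\rho-m)\,ds$. Using the spectral gap for $s\ge1$, we obtain, for $0\le L\le n$,
$$\int_{L/n}^\infty\|P_s*\rho-m\|_2\,ds\le C_\epsilon\frac{\sqrt a}{n}e^{-\epsilon L/4}+a^{1/4}.$$
Taking $L=0$ bounds $\|U\|_2$. For fixed $L$ and $s\le L/n$,
$$\int R_n(P_s*\rho)^2\le a\int\rho\,(P_s*R_n)\le a\Big(\int\rho R_n+C\sqrt s\Big)=o(a).$$
Minkowski's inequality gives $\limsup_n na^{-1/2}\|R_n^{1/2}U\|_2\le Ce^{-\epsilon L/4}$. Let $L\to\infty$. ∎

**Lemma 3.** ***Distance traveled under repulsion:*** *Let $\ell(t',t'')=n^{-1/2}\int_{t'}^{t''}\int\rho_t|\nabla U_t|\,dt$. For $0<\lambda<H_0$, with $C$ absolute,*
$$\limsup_n\ell(e^{-n\lambda},\infty)\le C\sqrt\lambda,\qquad\limsup_n\ell(0,e^{-n\lambda})\le C\big(\sqrt{H_0}-\sqrt\lambda\big).$$

*Proof.* The inner integral is at most $\|\rho_t\|_2\|\nabla U_t\|_2\le\|\rho_t\|_2^2\le t^{-2}$. For $t\le1$, Lemma 2(i) also bounds it by $C/(t\sqrt{1+\log(1/t)})$. Integration gives the first claim.

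The second claim follows in the same way once we show that times $t\le e^{-n(H_0+2\delta)}$ contribute $o(1)$ for each $\delta>0$. The density decreases along uncaptured trajectories, so
$$\|\rho_t\|_2^2=\mathbb E\rho_t(X_t)\le e^{n(H_0+\delta)}+a(t)\,\mathbb P\big(p_0(X_0)>e^{n(H_0+\delta)}\big).$$
The probability is exponentially small by Chernoff's bound. The integral over these times therefore tends to zero. ∎

## Appendix B. Proof of the Diffusion Limit

Fix $\epsilon\in(0,H_0)$. In this appendix $t\le e^{-\epsilon n}$, so that $a=a(t)\ge e^{\epsilon n}$. Constants may depend on $\epsilon$.

### B.1 Slow Functions

Call a sequence of smooth functions $F$ on the torus *slow* if, uniformly in $x$,
$$|F|+|\Delta F|+\sqrt n\,|\nabla F|=O(1),\qquad\|\nabla^2F\|_{\rm op}=o(1).$$
A fixed smooth function $\phi$ of finitely many slow functions is slow, and
$$\Delta\phi(F_1,\dots,F_j)=\sum_i\partial_i\phi\,\Delta F_i+O(1/n).\tag{6}$$
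The averages $\langle\varphi\rangle(x)=\frac1n\sum_i\varphi(x_i)$ of smooth periodic functions are slow. So are the *overlaps*
$$q_k(x)=\frac1n\sum_i\cos(x_i-y_{k,i}),\qquad0\le k\le K.$$
These are $n^{-1/2}$-Lipschitz and satisfy $\Delta q_k=-q_k$. Assumption 2 and $b<\pi/2$ give a constant $c_*\in(0,1)$ such that
$$q_0(y_k)\ge c_*,\qquad q_j(y_k)\le1-c_*\quad(j\ne k).\tag{7}$$

With $\beta=\sqrt{n\log(K+1)}$, define
$$\Sigma=\beta^{-1}\log\sum_{k=0}^Ke^{\beta(q_k-q_0)}.$$
It lies between $\max_k(q_k-q_0)\ge0$ and this maximum plus $o(1)$. Let $\pi_k$ be the normalized exponential weights. The gradient of $\Sigma$ is $\sum_k\pi_k\nabla(q_k-q_0)$. Its Hessian is $\sum_k\pi_k\nabla^2(q_k-q_0)$ plus a positive semidefinite matrix of trace at most $4\beta/n=o(1)$. Also,
$$0\le\Sigma-\sum_k\pi_k(q_k-q_0)\le\beta^{-1}\log(K+1)=o(1).$$
Thus $\Sigma$ is slow and $\Delta\Sigma=-\Sigma+o(1)$.

Choose $S\ge1$ with $\|h_S\|_2\le e^{\epsilon/4}$, and put $\eta=c_*e^{-S}/2$. Let $\Xi=\chi(\Sigma)$, where $\chi$ is smooth and nonincreasing, equals one below $\eta/2$, and vanishes above $\eta$. Then $\Delta\Xi\ge-o(1)$. By (7), $\Xi$ vanishes near $B$ for large $n$.

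**Lemma 4.** ***Evolution of slow functions:*** *Uniformly in $t\le e^{-\epsilon n}$,*
$$\int_{\{\Sigma\le\eta\}}\rho_t|v_t|\le Ca/n^2.\tag{8}$$
*If $F$ is the product of $\Xi$ and a slow function, then*
$$\frac d{dt}\mathbb EF(X_t)=\frac12\int|\nabla U_t|^2\Delta F+o(a/n).\tag{9}$$

*Proof.* For $s\le S$, the mean of $q_k-q_0$ under $P_s(\cdot-y_k)$ is $e^{-s}(1-q_0(y_k))\ge2\eta$. By Hoeffding's inequality, this law gives $\{\Sigma\le\eta\}$ mass at most $e^{-cn}$. By (3), the part $s\le S$ of $\nabla G=\int\nabla P_s\,ds$ contributes at most $Ca\sqrt n\,e^{-cn/2}$ to (8). The part $s\ge S$ contributes at most
$$\|\rho_t\|_2\|\nabla P_S\|_2\le C\sqrt{an}\,e^{\epsilon n/4}\le Ca\sqrt n\,e^{-\epsilon n/4}.$$
The term $e_t$ contributes at most $a/n^2$. This proves (8).

The derivative in (9) equals $\int\rho_t\nabla F\cdot(v_t-\nabla U_t)$, and the term in $v_t$ is negligible by (8). For the other term we use the stress-tensor identity (see Serfaty, 2020). Substituting $\rho=m-\Delta U$ and integrating by parts gives
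$$-\int\rho\,\nabla U\cdot\nabla F=\int\Big(\tfrac12|\nabla U|^2\Delta F-\nabla U\cdot\nabla^2F\,\nabla U-m\nabla U\cdot\nabla F\Big).$$
The last two terms are $o(a/n)$ by Lemma 2(i). ∎

### B.2 Concentration on the Heat Curve

Let $c_j=\int f\cos jx$, and note that $c_1>0$. Define
$$\zeta=q_0/c_1,\qquad f^z(x)=1+2\sum_{j\ge1}c_jz^{j^2}\cos jx\quad(|z|<1),\qquad f^1=f.$$
Then $f^z=f_\tau$ for $z=e^{-\tau}$, and $f^{-z}=f^z(\cdot+\pi)$. In particular, $f^z$ is positive and jointly smooth for $|z|<1$.

**Lemma 5.** ***Heat curve:*** *Uniformly in $t\le e^{-\epsilon n}$, the following functions, evaluated at $X_t$, tend to zero in probability for each fixed $j\ge1$:*
$$1-\Xi,\qquad\operatorname{dist}(\zeta,[0,1]),\qquad\langle\sin j\,\cdot\rangle,\qquad\langle\cos j\,\cdot\rangle-c_j\zeta^{j^2}.$$
*Moreover, the event $\mathcal G$ that $\Sigma(X_t)<\eta$ for all $t\le e^{-\epsilon n}$ has probability tending to one.*

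*Proof.* The four limits hold at $t=0$. For the first, use $\mathbb E(q_k-q_0)(X_0)=c_1(q_0(y_k)-1)\le0$, Hoeffding's inequality and a union bound over $k$. The others follow from the law of large numbers.

By (6), each of the last two functions $W$ satisfies $\Delta W=-j^2W+O(1/n)$. Let $\Psi$ be either $W^2$ or $\phi(\zeta)$, where $\phi\ge0$ is smooth, vanishes exactly on $[0,1]$, and satisfies $z\phi'(z)\ge0$. In both cases $\Delta\Psi\le o(1)$, so $\Delta(\Xi e^{-\Psi})\ge-o(1)$. Integrating (9), and using Lemma 2(i) and $\int_0^1 a\,dt=O(n)$, gives
$$\mathbb E(\Xi e^{-\Psi})(X_t)\ge1-o(1).$$
This proves the four limits.

Since $\chi'=0$ wherever $\chi=1$, we also have $\int\rho_t\chi'(\Sigma)^2\to0$ uniformly in $t$. By (8) and the Cauchy–Schwarz inequality, the expected total variation of $t\mapsto\Xi(X_t)$ is at most
$$\frac C{\sqrt n}\int_0^{e^{-\epsilon n}}\Big[\Big(\int\rho_t\chi'(\Sigma)^2\Big)^{1/2}\sqrt a\,\|\nabla U_t\|_2+\frac a{n^2}\Big]dt=o(1).$$
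Hence $\mathbb P(\mathcal G)\to1$. ∎

The empirical law of the coordinates of $X_t$ is thus close, in the weak topology, to $f^z$, where $z$ is $\zeta(X_t)$ clipped to $[0,1]$.

Put $\mathcal H(z)=H(f^z)$. This function is continuous and strictly increasing from $[0,1]$ onto $[0,H_0]$, and
$$z\mathcal H'(z)=I(z):=\int f^z\,\big((\log f^z)'\big)^2=-\int f^z(\log f^z)''\qquad(|z|<1).$$
For $\lambda\in[\epsilon,H_0)$, write $X^\lambda=X_{e^{-n\lambda}}$, and let $z_\lambda\in(0,1)$ solve $\mathcal H(z_\lambda)=\lambda$. We claim that
$$(\zeta(X^\lambda)-z_\lambda)_+\to0\quad\text{in probability}.\tag{10}$$

Fix a small $\delta>0$. By lower semicontinuity of entropy, the compact set $\{f^z:z_\lambda+\delta\le z\le1\}$ has a closed neighborhood on which $H\ge\lambda'$ for some $\lambda'>\lambda$. By Sanov's upper bound, the points whose empirical law lies in this neighborhood have volume at most $e^{-n\lambda'+o(n)}$. Their $\rho$-mass tends to zero, because $\rho\le e^{n\lambda}$. The sample is uncaptured on $\mathcal G$, so Lemma 5 gives (10).

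### B.3 A Speed Limit for Coulomb Repulsion

Fix $\lambda_1\in(\epsilon,H_0)$. Let $\theta$ be smooth, take values in a compact subset of $(-1,1)$, and equal the identity near $[0,z_{\lambda_1}]$. Define
$$\bar\zeta=\theta(\zeta),\qquad w=I(\bar\zeta),\qquad\xi_i(x)=(\log f^z)'(x_i)\big|_{z=\bar\zeta(x)}.$$
At time $t=e^{-n\lambda}$ we have $a=e^{n\lambda}$. Put $u=nU_t/a$ and $\mathcal A(\lambda)=\int\rho\,wu$.

**Lemma 6.** ***Speed limit:*** *For each $\lambda\in[\epsilon,\lambda_1]$,*
$$\frac d{d\lambda}\mathbb E\big(\Xi\,\mathcal H(\bar\zeta)\big)(X^\lambda)=\frac{\mathcal A}2+o(1),\tag{11}$$
$$\Big(n^{-1/2}\int\rho\,|w\nabla u-\xi|\Big)^2\le C(2-\mathcal A)+o(1).\tag{12}$$
*The error terms are bounded uniformly in $n$ and $\lambda$.*

*Proof.* Lemma 2 gives $a\int u^2\le C$ and $a\int|\nabla u|^2\le Cn$. Since $-\Delta u=n(\rho-m)/a$, every slow function $F$ satisfies
$$\frac an\int F|\nabla u|^2=\int Fu(\rho-m)+\frac a{2n}\int u^2\Delta F=\int\rho Fu+o(1).\tag{13}$$

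By (6), $\Delta(\Xi\,\mathcal H(\bar\zeta))=-F+o(1)$ for the slow function
$$F=\Xi\,\zeta\,(\mathcal H\circ\theta)'(\zeta)+\mathcal H(\bar\zeta)\,\Sigma\chi'(\Sigma).$$
Lemma 5 and (10) give $\int\rho(F-w)^2\to0$. Now (11) follows from (9), (13), $\int\rho u^2\le C$ and $dt/d\lambda=-n/a$.

To prove (12), note that $|\xi|\le C\sqrt n$ and
$$\operatorname{div}\xi=\sum_i(\log f^z)''(x_i)\big|_{z=\bar\zeta}+O(1).$$
Up to an $O(1/n)$ term, the functions $|\xi|^2/n-w$ and $(\operatorname{div}\xi)/n+w$ are bounded and $O(n^{-1/2})$-Lipschitz. By Lemma 5 and (10), they tend to zero in probability at $X^\lambda$. Lemma 2(ii) therefore gives
$$a\int u^2\Big(\Big|\frac{|\xi|^2}n-w\Big|+\Big|\frac{\operatorname{div}\xi}n+w\Big|\Big)\to0.\tag{14}$$

Set $\gamma=\min(u,1/w)$, with $1/0=\infty$, and $\Gamma=\int_0^u\min(ws,1)\,ds$. Direct calculation gives
$$|\gamma|\le|u|,\qquad0\le\Gamma\le\tfrac12wu^2,$$
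$$\nabla\Gamma=w\gamma\nabla u+\tfrac12\gamma^2\nabla w,\qquad2w\Gamma-w^2\gamma^2=2(wu-1)_+.$$
Consider the two nonnegative quantities
$$\mathcal R=\frac an\int w\,|\nabla u-\gamma\xi|^2,\qquad\mathcal E=\int\rho\,(1-wu)_+.$$
Expand the square in $\mathcal R$ and integrate the cross term by parts. Using $|\nabla w\cdot\xi|\le C$, (13) and (14), we obtain
$$\begin{aligned}\mathcal R&=\frac an\int\Big(w|\nabla u|^2+2\Gamma\operatorname{div}\xi+w\gamma^2|\xi|^2\Big)+O(1/n)\\&=\mathcal A-2a\int(wu-1)_++o(1).\end{aligned}$$
Because $\rho\le a$,
$$a\int(wu-1)_+\ge\int\rho\,(wu-1)_+=\mathcal A-m+\mathcal E.$$
Hence $\mathcal R+2\mathcal E\le2-\mathcal A+o(1)$. Finally,
$$w\nabla u-\xi=w(\nabla u-\gamma\xi)-(1-wu)_+\,\xi,$$
so $n^{-1/2}\int\rho|w\nabla u-\xi|\le C(\sqrt{\mathcal R}+\mathcal E)$. Since $\mathcal E$ is bounded, (12) follows. ∎

### B.4 Proof of Theorem 2

Take $\epsilon=H(f_\tau)$. Let $\bar H_n(\lambda)$ be the expectation of $\mathcal H(\zeta(X^\lambda))$, with $\zeta$ clipped to $[0,1]$. By Lemma 5, (10), Lemma 6 and dominated convergence, for $\epsilon\le\lambda\le\lambda_1$,
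$$\bar H_n(\lambda_1)-\bar H_n(\lambda)=\frac12\int_\lambda^{\lambda_1}\mathcal A+o(1)\le\lambda_1-\lambda+o(1).\tag{15}$$
Lemma 3 and (8) give
$$\limsup_n n^{-1/2}\,\mathbb E\big[1_{\mathcal G}|X^{\lambda_1}-X_0|\big]\le C\big(\sqrt{H_0}-\sqrt{\lambda_1}\big).\tag{16}$$
The function $\zeta$ is $O(n^{-1/2})$-Lipschitz, and $\zeta(X_0)\to1$ in probability. Hence $\liminf_n\bar H_n(\lambda_1)\to H_0$ as $\lambda_1\uparrow H_0$. Passing to this limit in (15) gives $\liminf_n\bar H_n(\lambda)\ge\lambda$. Together with (10), this proves
$$\zeta(X^\lambda)\to z_\lambda\quad\text{in probability, for all }\lambda\in[\epsilon,H_0).$$

The equality in (15) now shows that $\int_\epsilon^{\lambda_1}(2-\mathcal A)\to0$. Integrate (12) over $\lambda$. Since $\int\rho|\nabla u|^2\le Cn$, we may replace $\bar\zeta$ by $z_\lambda$, and we obtain
$$\int_\epsilon^{\lambda_1}\!\!\int\rho\,\big|I(z_\lambda)\nabla u-(\log f^{z_\lambda})'(x)\big|\,d\lambda=o(\sqrt n).\tag{17}$$

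Change variables by $\lambda=H(f_\sigma)$, and let $\sigma_1$ correspond to $\lambda_1$. Then $d\lambda=-I(z_\lambda)\,d\sigma$, where $I(z_\lambda)$ is bounded away from zero on this range. The repulsive part of $dX/d\sigma$ is $-I(z_\lambda)\nabla u$. Thus (17) and (8) give
$$\mathbb E\Big[1_{\mathcal G}\int_{\sigma_1}^\tau\Big|\frac{dX}{d\sigma}+(\log f_\sigma)'(X)\Big|\,d\sigma\Big]=o(\sqrt n).$$
Since $f_\sigma$ is even, $\partial_\sigma\Phi_\sigma=f_\sigma'$. For each coordinate, therefore,
$$\frac d{d\sigma}\Phi_\sigma(X_i)=f_\sigma(X_i)\Big(\frac{dX_i}{d\sigma}+(\log f_\sigma)'(X_i)\Big).$$
As $f_\sigma\le\|f\|_\infty$, it follows that $|\Phi_\tau(X^\epsilon)-\Phi_{\sigma_1}(X^{\lambda_1})|=o(\sqrt n)$ in probability. Moreover,
$$|\Phi_{\sigma_1}(X^{\lambda_1})-\Phi_0(X_0)|\le\|f\|_\infty|X^{\lambda_1}-X_0|+\sqrt n\,\|\Phi_{\sigma_1}-\Phi_0\|_\infty.$$
Let $n\to\infty$ and then $\sigma_1\downarrow0$, using (16). Since $\Phi_\tau^{-1}$ is Lipschitz, the theorem follows. ∎

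## Appendix C. Proof of the Aliasing Law

Let $t_c$ be the capture time. Lemma 1 gives $\mathbb P(t_c>t)\le1/t$, so capture is almost sure, and it is permanent.

Fix $0<\delta<c_*/12$. Choose $\tau$ so large that $\|\Phi_\tau-\mathrm{id}\|_\infty\le\delta/4$ and $H(f_\tau)\le\delta^8$, and put $t_0=t_n(\tau)$. Below, $C$ does not depend on $\delta$. Apply Theorem 2, Lemma 5, and Hoeffding's inequality for $q_j(Z)$ with a union bound. With probability tending to one,
$$t_c>t_0,\qquad|X_{t_0}-Z|\le\tfrac12\delta\sqrt n,\qquad\max_{0\le j\le K}|q_j(X_{t_0})|\le\delta.\tag{18}$$

**The typical part of the attraction:** For $1\le k\le K$ and $s>0$, call the pair $(k,s)$ *typical at $x$* if
$$|q_j(x)-e^{-s}q_j(y_k)|\le\delta^2\quad\text{for all }0\le j\le K,\tag{19}$$
and if, when $s\ge1$, also
$$\nabla q_0(x)\cdot\nabla\log P_s(x-y_k)\ge c_*e^{-s}/2.\tag{20}$$
Let $x$ have law $P_s(\cdot-y_k)$. Then $q_j(x)$ has mean $e^{-s}q_j(y_k)$. The left side of (20) is an average of $n$ independent terms bounded by $Ce^{-s}$. Integration by parts shows that its mean is $e^{-s}q_0(y_k)\ge c_*e^{-s}$. By Hoeffding's inequality and $\log K=o(n)$, typicality fails with probability at most $e^{-c_\delta n}$ for large $n$, uniformly in $k$ and $s$.

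Define
$$\tilde v_t(x)=\sum_km_k(t)\int_{\{s:\,(k,s)\text{ typical at }x\}}\nabla P_s(x-y_k)\,ds.$$
By (3) and Lemma 1, $\|v_t-\tilde v_t\|_1\le2m/n^2$ for large $n$. Write $\dot X_t=\tilde v_t(X_t)+g_t$. Since $\int_0^\infty am\,dt=O(n)$, Lemma 3 gives
$$n^{-1/2}\,\mathbb E\int_{t_0}^\infty1_{\{t<t_c\}}|g_t|\,dt\le C\delta^4+o(1).$$
Outside an event of probability $C\delta^2+o(1)$, we therefore have (18) and
$$\int_{t_0}^{t_c}|g_t|\,dt\le\delta^2\sqrt n.$$
We work with such a trajectory. The total effect of $g$ on any overlap, and on $Q=\max_{0\le j\le K}q_j$, is at most $\delta^2$.

For $1\le k\le K$, let
$$d_k=q_k-\max_{j\ne k}q_j,\qquad\Omega_k=\{q_k\ge\delta,\ d_k\ge c_*\delta/2\}.$$
If $(k,s)$ is typical at $x$, then (19) and (7) give $|Q(x)-e^{-s}|\le\delta^2$ and $d_k(x)\ge c_*e^{-s}-2\delta^2$. Consequently,
$$(k,s)\text{ typical at }x\ \text{ and }\ Q(x)\ge\delta\quad\Longrightarrow\quad x\in\Omega_k.\tag{21}$$

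**Selection of a training point:** Let $t_1\ge t_0$ be the first time at which $Q\ge2\delta$ and the sample lies in some $\Omega_k$. For large $n$, (7) gives $t_1\le t_c$.

Before $t_1$, (21) shows that $\tilde v=0$ whenever $Q\ge2\delta$. Hence $Q\le2\delta+\delta^2$ on $[t_0,t_1]$, and every typical pair there has $s\ge1$. By (20) and $|\nabla\log P_s|\le C\sqrt n\,e^{-s}$, we get $|\tilde v|\le C\sqrt n\,\nabla q_0\cdot\tilde v$. Thus
$$\int_{t_0}^{t_1}|\tilde v_t|\,dt\le C\sqrt n\,\big(q_0(X_{t_1})-q_0(X_{t_0})+\delta^2\big)\le C\delta\sqrt n,$$
and so
$$|X_{t_1}-Z|\le C\delta\sqrt n.\tag{22}$$

**The selection is final:** Let $X_{t_1}\in\Omega_k$. As long as $q_k>\delta$ and $d_k>0$, (21) shows that only pairs with index $k$ can be typical. These pairs do not decrease $q_k$, because $h_s'(x)\sin x\le0$. They are absent whenever $d_k<c_*\delta/2$. Therefore
$$q_k\ge2\delta-\delta^2>\delta,\qquad d_k\ge c_*\delta/2-2\delta^2>0,$$
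and by continuity these inequalities persist until capture. It follows that $J=k$. On $[t_1,t_c]$, each component $\tilde v_{t,i}$ is zero or points toward the nearest copy of $y_{J,i}$.

**Counting aliased coordinates:** Put
$$\varepsilon_i=|X_{t_1,i}-Z_i|+\int_{t_1}^{t_c}|g_{t,i}|\,dt.$$
By (22) and the bound on $g$, we have $\sum_i\varepsilon_i\le C\delta n$. While $|X_{t,i}-y_{J,i}-2\pi N_i^0|<\pi$, the field $\tilde v$ does not increase this distance. Since $r\le1$, we conclude that $N_i=N_i^0$ whenever
$$|Z_i-y_{J,i}-2\pi N_i^0|+\varepsilon_i<\pi.$$

At most $C\sqrt\delta\,n$ indices have $\varepsilon_i\ge\sqrt\delta$. With probability tending to one, simultaneously for all $k$, at most $\sqrt\delta\,n$ indices have $Z_i$ within $\sqrt\delta$ of $y_{k,i}+\pi$ modulo $2\pi$. This again follows from Hoeffding's inequality and a union bound. Hence $\#\{i:N_i\ne N_i^0\}\le C\sqrt\delta\,n$ with probability at least $1-C\delta^2-o(1)$. Letting $\delta\downarrow0$ proves the first limit in (4).

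For fixed $k$, the copy of $y_{k,i}$ nearest to $Z_i$ differs from $y_{k,i}$ with probability $|y_{k,i}|/T$, independently over $i$. The same concentration argument, uniform in $k$, proves the second limit in (4).

Finally, $\|y_J\|_1\ge|y_J|^2/b\ge\kappa n/b$, so $\mathbb P(N=0)\to0$. Every aliased coordinate of $y_J+TN$ is at distance at least $T-2b\ge T/2$ from $[-b,b]$. With probability tending to one, the squared distance from this point to $[-b,b]^n$ is therefore at least $(\kappa T/(4b)-o(1))\,n$. The sample ends within $r$ of this point, and the data lie within $r$ of the cube. This proves (5). ∎

## References

S. Asokan and C. S. Seelamantula. Euler-Lagrange analysis of generative adversarial networks. *Journal of Machine Learning Research*, 24:1–100, 2023.

A. L. Bertozzi, T. Laurent, and F. Léger. Aggregation and spreading via the Newtonian potential: The dynamics of patch solutions. *Mathematical Models and Methods in Applied Sciences*, 22, 2012.

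S. Boufadène and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98:511–547, 1989.

J.-Y. Franceschi et al. Unifying GANs and score-based diffusion as generative particle models. In *Advances in Neural Information Processing Systems 36*, 2023.

C.-H. Lai et al. A unified view of score-based and drifting models. arXiv:2603.07514, 2026.

E. Sandier and S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg-Landau. *Communications on Pure and Applied Mathematics*, 57:1627–1672, 2004.

S. Serfaty. Mean field limit for Coulomb-type flows (appendix with M. Duerinckx). *Duke Mathematical Journal*, 169:2887–2935, 2020.

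Y. Song et al. Score-based generative modeling through stochastic differential equations. In *International Conference on Learning Representations*, 2021.

M. Talagrand. On Russo's approximate zero-one law. *Annals of Probability*, 22:1576–1587, 1994.

T. Unterthiner et al. Coulomb GANs: Provably optimal Nash equilibria via potential fields. In *International Conference on Learning Representations*, 2018.

F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *Journal of Functional Analysis*, 37:218–234, 1980.

Y. Xu et al. PFGM++: Unlocking the potential of physics-inspired generative models. In *International Conference on Machine Learning*, 2023.
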